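# BEYOND THE CERTIFIED PREFIX: HOW MANY REASONING TRAJECTORIES CAN ONE LOCAL PERTURBATION REACH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a causal Transformer with bounded attention scores, perturbing one input embedding has a vanishing effect on later logits. Recent work uses this decay to certify a prefix of a greedy chain of thought (CoT). We ask how many different continuations the perturbation can produce after that prefix. Working in exact arithmetic, we construct one softmax Transformer without positional encoding in which an arbitrarily small perturbation makes the model print any prescribed infinite text, interrupted by a vanishing fraction of control tokens. Its decision margins are optimal up to a logarithmic factor in the exponent. We then prove that this behavior is impossible with uniform or polynomial attention. At every depth and width, and over all real weights, such models produce at most $\exp(O(K^{1-c}))$ trajectories of length $K$, where $c>0$ depends on the architecture. For uniform attention, the extremal count is $\exp(K^{1/2+o(1)})$ at depth two and at least $\exp(K^{1-1/L-o(1)})$ at depth $L$. Models obeying the same propagation bound can therefore give a local perturbation very different amounts of control.

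## 1 INTRODUCTION

Bounded softmax attention dilutes the influence of any single token (Hahn, 2020). For an $L$-layer causal Transformer, Anonymous (2026) shows that a perturbation of norm $\varepsilon$ at position $i$ of a length-$n$ prompt moves the logits at generation step $t$ by at most $A(i,t,L)\varepsilon$, where

$$A(i,t,L)=C\,\frac{\left(1+\log\frac{n+t-1}{i}\right)^{L-1}}{n+t-1}.\tag{1}$$

While this drift stays below half the clean decision margin, every admissible perturbation yields the same greedy prefix. Afterward, the trajectories may branch.

One might expect the branching to be slow. A recurrent network can read successive digits of a real input by amplifying it at every step, but Equation 1 excludes amplification. A positional table containing the numbers $3^{-j}$ would allow digits to be read without amplification, but it assumes an infinite supply of exponentially small constants. We consider models that are given no such table.

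**Research question.** *How many distinct greedy trajectories of length $K$ can a fixed Transformer produce as one input embedding ranges over a small ball?*

**Theorem 1.1 (Informal; formalized in Section 3).** *Let $N(K)$ be this number.*

1. *Some softmax Transformer without positional encoding has $N(K)\ge(|\mathcal V|-8)^{K-o(K)}$ for every positive budget, where $\mathcal V$ is its vocabulary.*
2. *Every Transformer with uniform or polynomial attention has $\log N(K)=O(K^{1-c})$ for some $c>0$.*
3. *Uniform attention can attain $\log N(K)\ge K^{1-1/L-o(1)}$ at depth $L$. This exponent is optimal for $L=2$.*

Our main contributions are:

- We show that bounded softmax attention can generate exponentially decreasing scales from finitely many weights. One embedding can then specify almost every token of an infinite trajectory.
- We prove a subexponential bound for polynomial attention that assumes nothing about margins, precision, or weight magnitudes.
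- We determine the growth exponent for two uniform-attention layers and show that it approaches one with depth.

## 2 RELATED WORK

**Propagation and prefix stability.** Pasten et al. (2025) show that sequences predicted with a constant margin are isolated from one another. Xiang (2026) bounds the decay of prompt influence along a common history. The certificate of Anonymous (2026) gives a sufficient condition for $N(K)=1$. These results do not bound the number of histories when margins are unrestricted.

**Capacity of an input embedding.** Kuratov et al. (2025) optimize single vectors from which language models reproduce up to 1,568 tokens. The closest theoretical work is Meyer et al. (2026), which bounds the number of accessible outputs in terms of embedding geometry and numerical precision. Our results show that a precision restriction is indispensable for a subexponential bound with softmax attention, and unnecessary with polynomial attention.

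**Techniques.** Storing a sequence in a real parameter is classical (Siegelmann & Sontag, 1994). So are counting by uniform attention (Bhattamishra et al., 2020), recovering $1/j$ from an initial token (Kazemnejad et al., 2023), and obtaining monomials from finite differences of a nonpolynomial function (Leshno et al., 1993). Our general upper bound is a quantitative relative of the zero-entropy theorem for piecewise isometries (Buzzi, 2001). The upper bounds use properties of small integer vectors in the spirit of Meyer auf der Heide (1984) and Frank & Tardos (1987). The uniform-attention lower bound uses a binomial-coefficient argument of Erdős (1934).

## 3 REACHABLE TRAJECTORIES UNDER LOCAL PERTURBATIONS

### 3.1 Notation and Problem Setup

**Models.** The state entering the first layer is $\mathbf h_j^{(0)}=\mathbf E(x_j)+\mathbf p_j\in\mathbb R^d$. The positional codes $\mathbf p_j$ take finitely many values. This covers absolute embeddings stored in a fixed number format, as well as no positional encoding. Position $j$ attends to all $w\le j$, the variant treated in Appendix A.3 of Anonymous (2026). Arithmetic is exact, and there are no normalization layers. We use three classes.

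- A *softmax model* has residual blocks, dot-product softmax heads, ReLU feed-forward networks, and a linear output map.
- A *uniform model* is a softmax model whose scores are all zero.
- A *polynomial model* has heads $\frac1j\sum_{w\le j}\Pi(\mathbf h_j,\mathbf h_w)$ with $\Pi$ a polynomial map. Its position-wise maps are finite circuits of additions, multiplications, and ReLUs with real constants.

Polynomial models include uniform models and length-normalized linear attention. In a softmax model, states and scores are bounded independently of length over any bounded perturbation domain. Equation 1 therefore holds with one constant at all steps.

**Reachable trajectories.** Decoding is greedy, has fixed tie-breaking, and does not terminate. Steps are indexed from zero. For $i<n$, let $\mathcal U_i(\varepsilon)$ be the set of perturbations $\boldsymbol\delta$ of $\mathbf h_i^{(0)}$ with $\|\boldsymbol\delta\|_2\le\varepsilon$. Define

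$$N_i(\varepsilon,K)=\#\{\text{first }K\text{ generated tokens under }\boldsymbol\delta:\boldsymbol\delta\in\mathcal U_i(\varepsilon)\}.$$

Throughout, $K\ge2$. The positive constants $c,C$ may change from line to line and do not depend on $K$.

### 3.2 Softmax Attention Permits Almost Complete Control

**Theorem 3.1 (Control from one position).** *Let $\Sigma$ be a finite alphabet with at least two letters, and let $L\ge13$. There exist*

- *an $L$-layer softmax model without positional encoding, whose vocabulary is $\Sigma$ plus eight control tokens,*
- *a prompt of some length $n$, and*
- *a set of control steps containing $O(K^{8/(L-3)})$ of the first $K$ steps,*

*with the following property. Let $i<n$, $\varepsilon\in(0,1]$, and $K_0=\lceil\log_3(1/\varepsilon)\rceil$. In the clean infinite trajectory, replace the tokens at all non-control steps $t\ge K_0$ by arbitrary letters of $\Sigma$. The result is the greedy trajectory of some $\boldsymbol\delta\in\mathcal U_i(\varepsilon)$. In particular,*

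$$\boxed{N_i(\varepsilon,K)\ge|\Sigma|^{\,K-K_0-O(K^{8/(L-3)})}.}$$

*Along these trajectories, all attention scores lie in $[-1,1]$, and the first $K$ margins are at least $e^{-CK\log K}$.*

**Remark 1.** The control symbols can instead be supplied by a positional code with nine values. The vocabulary is then $\Sigma$, and every infinite continuation of the first $K_0$ clean tokens is reachable.

Exponentially small margins are unavoidable, by a standard packing argument.

**Proposition 3.2 (Margin cost).** *For a softmax model and $\varepsilon\le1$, let $A=\sup_tA(i,t,L)$. At most $(1+4A\varepsilon/\mu)^d$ prefixes of a given length are reachable with all margins at least $\mu$.*

Reaching $e^{\Omega(K)}$ prefixes thus forces $\mu\le e^{-\Omega(K)}$. Theorem 3.1 matches this exponent up to a factor of $\log K$.

### 3.3 Polynomial Attention Permits Only Sublinear Control

**Theorem 3.3 (Subexponential growth).** *Fix a polynomial architecture, a prompt length, and an assignment of finitely many code labels to positions. There is an integer $D\ge2$, independent of the prompt length and the assignment, such that*

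$$\boxed{\log N_i(\varepsilon,K)\le CK^{1-1/D}\log K.}$$

*The same bound holds for the total number of prefixes generated as the prompt, the perturbation, and all real weights vary.*

Consider a trajectory from Theorem 3.1 whose free letters are independent and uniform. By Theorem 3.3, a given polynomial architecture and prompt length can generate its first $K$ tokens with probability $e^{-\Omega(K)}$. There are countably many architectures and prompt lengths. Almost surely, then, no polynomial model without positional encoding generates this trajectory, whatever its size, weights, or prompt.

The exponent in Theorem 3.3 cannot be bounded away from one uniformly in depth.

**Theorem 3.4 (Growth under uniform attention).**

*(a) Every two-layer uniform model satisfies $\log N_i(\varepsilon,K)\le C\sqrt K\log K$.*

*(b) For each $L\ge2$, there are fixed weights for an $L$-layer uniform model, a prompt, and a finite set of codes with the following property. For every $\varepsilon>0$ and all sufficiently large $K$, some assignment of codes to positions gives*

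$$\log N_1(\varepsilon,K)\ge c\,\frac{K^{1-1/L}}{(\log K)^{L-1}}.$$

The constant in (a) does not depend on the assignment of codes, so the two parts identify the exponent $1/2$ at depth two.

The proof of Equation 1 splits attention drift into a change of values and a change of weights, and bounds both at the same rate. Uniform models have only the first term. Theorems 3.1 and 3.3 show that allowing the scores to vary can nevertheless change the number of trajectories from subexponential to exponential.

## 4 REALIZATION OF THE SOFTMAX MODEL

We now specify the model of Theorem 3.1. Put $P=L-3$. The control tokens are

$$\mathtt{bos},\ \mathtt{inc},\ \mathtt{dec},\ \mathtt{add},\ \mathtt{write}_0,\ \mathtt{write}_1,\ \mathtt{use}_0,\ \mathtt{use}_1.$$

The token $\mathtt{bos}$ occurs only at position 1. The residual stream retains a one-hot vector $\mathbf e_{x_j}$ and every intermediate result. For $|y|\le1$ and $\chi\in\{0,1\}$, ReLUs implement the gate

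$$\chi y=(y+\chi-1)_+-(-y+\chi-1)_+.\tag{2}$$

**Layer 1: counters.** Counting tokens through position $j$, define

$$c_j=\#\mathtt{inc}-\#\mathtt{dec},\qquad f_{1,j}=\#\mathtt{use}_1-\#\mathtt{use}_0,\qquad f_{0,j}=1-f_{1,j}.$$

Uniform attention computes $1/j$, $\kappa_j=c_j/j$, and $f_{b,j}/j$. We call bank $b\in\{0,1\}$ *active* when $f_{b,j}=1$.

**Layer 2: a rational accumulator.** Uniform attention and Equation 2 compute

$$v_{b,j}=\mathbf 1[x_j=\mathtt{write}_b]\,\frac{R_j}{j},\qquad\text{where}\quad R_j=\sum_{w\le j}\mathbf 1[x_w=\mathtt{add}]\,\kappa_w.$$

**Layers 3 through $P+2$: powering.** Each layer has one head per bank. Starting from $q_{b,0}(j)=1/(4j)$, these heads compute

$$q_{b,a}(j)=\frac{\sum_{w\le j}v_{b,w}\exp(q_{b,a-1}(j)\kappa_w)}{\sum_{w\le j}\exp(q_{b,a-1}(j)\kappa_w)},\qquad 1\le a\le P.\tag{3}$$

All queries, keys, and values lie in $[-1,1]$. The feed-forward network of layer $P+2$ computes

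$$u_j=\sum_{b=0}^1\left[(q_{b,P}(j))_+-\left(q_{b,P}(j)-f_{b,j}/j\right)_+\right]\tag{4}$$

and then $u_j\mathbf e_{x_j}$ by Equation 2.

**Layer $P+3$: decoding.** Reserve $|\mathcal V|$ embedding coordinates that earlier layers ignore. They contain a vector $\boldsymbol\beta$ for $\mathtt{bos}$ and zero for other tokens. We perturb only these coordinates. A uniform head produces the logits

$$\mathbf z(j)=\frac1j\left(\boldsymbol\beta+\boldsymbol\delta-\sum_{w\le j}u_w\mathbf e_{x_w}\right),\qquad j\ge n.\tag{5}$$

**Mechanism.** The accumulator produces exact scaled binomial coefficients as sums of fractions with small denominators. Once these are stored as values, Equation 3 acts as a power map whose degree grows with position. Composing $P$ such maps turns $1/j$ into an exponentially decreasing sequence, which Equation 5 uses to read $\boldsymbol\delta$. One bank is rebuilt while the other is active. The rebuilding instructions are themselves read through Equation 5, so no positional encoding is needed.

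## 5 CONCLUSION

Vanishing logit drift does not by itself limit how much of a greedy trajectory one embedding controls. A fixed softmax model can leave almost every token to the perturbation, while uniform and polynomial models cannot. These are worst-case results in exact arithmetic. The construction has designed weights and a very long fixed prompt, and we make no claim about trained models. The least depth that permits exponential growth remains open, as does the exact uniform-attention exponent for $L\ge3$.

## A PROOFS FOR SOFTMAX ATTENTION

### A.1 The Control Schedule

Recall that $P\ge10$. Let $k_0$ be a sufficiently large odd integer. For $k\ge k_0$, put

$$r_k=2^k,\qquad T_k=(r_k/4)^P,\qquad S_k=\frac{T_k}{8r_k^3},\qquad D_k=\operatorname{lcm}(1,\dots,r_k),$$

$$\psi_k(q)=\frac{(e^{q/S_k}-1)^{r_k}}{D_kS_k^2}.$$

Each $S_k$ is an integer, and $S_{k+1}=2^{P-3}S_k$. We use the standard fact that every prime power dividing $\binom rs$ is at most $r$. In particular, $\binom{r_k}{s}\le D_k$.

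**Lemma A.1 (Exact tables).** *Control tokens can be placed, with $O(j^{8/P})$ among the first $j$ positions, so that the following holds. Whenever $k\ge k_0$ and $T_k\le j<T_{k+1}$, bank $b=k\bmod2$ is active and*

$$\sum_{w\le j}v_{b,w}e^{q\kappa_w}=\psi_k(q)\quad\text{for all }q.$$

*Proof.* Place $\mathtt{use}_{k\bmod2}$ at position $T_k$. This gives the stated active banks.

Define *table $k$* to consist of the key–value pairs

$$\left(\frac{s}{S_k},\ \frac{(-1)^{r_k-s}\binom{r_k}{s}}{D_kS_k^2}\right),\qquad0\le s\le r_k.$$

Its exponential sum is $\psi_k$. During $(T_k/2,T_k)$, we write table $k$ into bank $k\bmod2$. If $k-2\ge k_0$, we also write table $k-2$ with negated values, which cancels its earlier contribution. It remains to schedule these writes.

Write $r,S,D$ for $r_k,S_k,D_k$. There are at most $2r$ pairs to write. Each has the form $(\alpha/S,\ \nu/(DS^2))$ with integers $|\alpha|\le Cr$ and $|\nu|\le CD$, where $C$ depends only on $P$.

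Call position $mS$ *tick $m$*. Among the ticks $4r^3<m<8r^3$, allot $r^2+1$ consecutive ticks to each pair. Let $m^*$ be the last tick allotted to a given pair. The value written there is correct if the accumulator satisfies

$$SR=m^*\nu/D.$$

This target lies in $D^{-1}\mathbb Z$ and has magnitude $O(r^3)$. The same holds for the previous value of $SR$. This includes a value left from stage $k-1$, because $D_{k-1}\mid D_k$ and $S_k/S_{k-1}$ is a fixed integer.

By partial fractions over the prime-power factors of $D$, the required change in $SR$ equals

$$\sum_{t=1}^{r}\frac{n_t}{t},\qquad n_t\in\mathbb Z,\quad|n_t|\le Cr^3.$$

Split the first $r^2$ allotted ticks into $r$ groups of $r$ consecutive ticks. In group $t$, choose a tick $m$ divisible by $t$. Set the counter to $n_tm/t$ and place $\mathtt{add}$ at that tick. This increases $SR$ by exactly $n_t/t$. Finally, set the counter to $\alpha m^*$ and place $\mathtt{write}_{k\bmod2}$ at tick $m^*$. The written key is $\alpha/S$, as required.

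Every counter value has magnitude $O(r^6)$, so it can be set by $O(r^6)$ tokens $\mathtt{inc}$ or $\mathtt{dec}$ immediately before its tick. These fit between ticks for large $k_0$, because $S\ge cr^7$. Stage $k$ uses $O(r^2)$ counter settings, hence $O(r^8)=O(T_k^{8/P})$ control tokens. Summing over the stages with $T_k/2<j$ proves the count. □

### A.2 Exponentially Decreasing Scales

Fill the remaining positions with letters of $\Sigma$. The numbers $u_j$ depend on neither these letters nor $\boldsymbol\beta,\boldsymbol\delta$.

**Lemma A.2.** *For $j\ge T_{k_0}$, we have $u_{j+1}\le u_j/3$ and $e^{-Cj\log j}\le u_j\le1$.*

*Proof.* Let $T_k\le j<T_{k+1}$, and write $q_a(j)$ for the queries of the bank active at $j$. If $0<q\le1/(4j)$, the denominator $Z_j(q)=\sum_{w\le j}e^{q\kappa_w}$ satisfies

$$|Z_j(q)-j|\le j(e^q-1)\le\tfrac12.\tag{6}$$

Also $0<\psi_k(q)\le q$. Induction on $a$ gives $0<q_a(j)\le1/(4j)$. Equation 4 therefore gives $u_j=q_P(j)$.

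Let $\rho_a=q_a(j+1)/q_a(j)$, so $\rho_0=j/(j+1)$. By Equation 6, the denominator at $j+1$ is at least the denominator at $j$. If the active bank changes at $j+1$, we also have $\psi_{k+1}\le\psi_k$ on the relevant range. Convexity gives $e^{\rho y}-1\le\rho(e^y-1)$ for $0\le\rho\le1$. Inductively, $\rho_a\le\rho_{a-1}^{r_k}$. Hence

$$\frac{u_{j+1}}{u_j}\le\left(\frac j{j+1}\right)^{r_k^P}\le\exp\left(-\frac{r_k^P}{T_{k+1}}\right)=e^{-2^P}\le\frac13.$$

For the lower bound, use $e^y-1\ge y$, $D_k\le r_k^{r_k}$, and Equation 6 to obtain

$$\log\frac1{q_a(j)}\le r_k\log\frac1{q_{a-1}(j)}+Cr_k\log j.$$

Iterating gives $\log(1/u_j)\le Cr_k^P\log j\le C'j\log j$. □

### A.3 Decoding and Margins

*Proof of Theorem 3.1.* For an infinite sequence $x$ following the schedule, define

$$\Phi(x)=\sum_{w\ge1}u_w\mathbf e_{x_w}.$$

The series converges by Lemma A.2. Let $x^*$ have one fixed letter at every non-control position. Set $\boldsymbol\beta=\Phi(x^*)$, and take the first $n=T_{k_0}$ tokens of $x^*$ as the prompt.

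Suppose $x$ follows the schedule and agrees with $x^*$ through position $n+K_0$. Put $\boldsymbol\delta=\Phi(x)-\Phi(x^*)$. Then

$$\|\boldsymbol\delta\|_2\le\sqrt2\sum_{w>n+K_0}u_w\le3^{-K_0}\le\varepsilon.$$

On the prefix $x_1,\dots,x_j$ with $j\ge n$, Equation 5 becomes

$$\mathbf z(j)=\frac1j\sum_{w>j}u_w\mathbf e_{x_w}.$$

Since $\sum_{w>j+1}u_w\le u_{j+1}/2$, token $x_{j+1}$ wins with margin at least $u_{j+1}/(2j)$. By induction, the model generates $x$. In particular, the clean run generates $x^*$. Lemmas A.1 and A.2 give the remaining claims. □

For Remark 1, read the control indicators and $\boldsymbol\beta$ from the positional code. The proof is unchanged.

*Proof of Proposition 3.2.* Take two perturbations producing different prefixes, each with margins at least $\mu$. Apply Equation 1 at their first divergence, treating one perturbed input as the clean input. This gives $\mu\le2A\|\boldsymbol\delta-\boldsymbol\delta'\|_2$. Comparing volumes of balls proves the bound. □

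## B PROOFS FOR POLYNOMIAL AND UNIFORM ATTENTION

### B.1 An Auxiliary Counting Bound

A *sign process* of length $T\ge2$ starts from an unknown $X_0\in\mathbb R^D$. At step $s$, the earlier outcomes determine a lower triangular matrix $U_s$ with unit diagonal and a vector $g_s$. The process sets $X_s=U_sX_{s-1}$ and observes $\operatorname{sign}\langle g_s,X_s\rangle\in\{-1,0,1\}$. We assume that the entries of $U_s$ and $g_s$ are rational, bounded by $C_0$, and have a common denominator at most $T^{C_0}$ at each step.

**Lemma B.1.** *A sign process has at most $\exp(CT^{1-1/D}\log T)$ outcome sequences, where $C$ depends only on $D$ and $C_0$.*

*Proof.* Any product of $D$ strictly lower triangular matrices vanishes. Expanding products therefore shows that every product of at most $T$ matrices $U_s$, and its inverse, has norm at most $T^C$. Consequently, within a block of $b$ steps, each test is a positive multiple of an integer linear form in the block's initial state, with coefficient norm at most $H=T^{Cb}$.

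Consider a segment of the process and a set $\mathcal X$ of initial states for it. Express every test as a linear form in that initial state. Say that the segment has *rank at most $k$* if some subspace $W$ of dimension at most $k$ has the following property: the outcome of every test outside $W$ is determined, on $\mathcal X$, by the earlier outcomes.

Let $F_k(B)$ be the logarithm of the largest number of outcome sequences for such a segment of length at most $B\le T$. We prove

$$F_k(B)\le C_kB^{1-1/k}\log T\tag{7}$$

by induction on $k$. For $k=1$, the sign of one linear form determines all outcomes, so $F_1\le\log3$.

Let $k\ge2$ and $b=\lceil B^{1-1/k}\rceil$. States whose orthogonal projection onto $W$ is zero give at most one sequence. For every other state, approximate its normalized projection within distance $\eta$ by a unit vector $\xi\in W$ from a net of size at most $(3/\eta)^k$. Fix $\xi$. This determines every test $v\in W$ with $|\langle v,\xi\rangle|>\eta\|v\|$.

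Split the segment into blocks of length at most $b$. Fix the outcomes before one block, and let $U$ be the product of the segment's matrices up to that point. Let $W'$ be spanned by the integer vectors $g$ satisfying

$$\|g\|\le H,\qquad U^\top g\in W,\qquad|\langle U^\top g,\xi\rangle|\le\eta\|U^\top g\|.$$

Every test in the block that lies outside $W'$ is determined by earlier outcomes.

Suppose $k$ of these vectors are linearly independent. Their Gram determinant is a positive integer, so their images under $U^\top$ span a parallelepiped of volume at least $\|U^{-1}\|^{-k}$. In an orthonormal basis of $W$ beginning with $\xi$, expansion of the determinant bounds this volume by $k!\,\eta(\|U\|H)^k$. For $\eta=T^{-C'b}$ with $C'$ large enough, the bounds contradict each other.

Each block thus has rank at most $k-1$, and

$$F_k(B)\le Cb\log T+\lceil B/b\rceil F_{k-1}(b).$$

Since $Bb^{-1/(k-1)}\le B^{1-1/k}$, Equation 7 follows. The whole process has rank at most $D$. □

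### B.2 Proof of Theorem 3.3

Let $\theta$ list all real parameters, including the token embeddings and code vectors. Let $S_j^\ell$ list the sums over $w\le j$ of all monomials in $\mathbf h_w^{(\ell-1)}$, up to the degree of the attention kernels. Each head in layer $\ell$ is a polynomial in $\theta$, $\mathbf h_j^{(\ell-1)}$, and $S_j^\ell/j$.

Processing a position $j\ge n$ requires a bounded number of sign tests: one for each ReLU, followed by logit comparisons. Fix its token, its code label, and its earlier test outcomes. The next test is then an integer polynomial in $(\theta,S_{j-1},1/j)$. Similarly, once the outcomes are fixed,

$$S_j^\ell=S_{j-1}^\ell+Q_\ell(\theta,S_{j-1}^1,\dots,S_{j-1}^{\ell-1},1/j).$$

All these polynomials come from a finite list determined by the architecture.

Let $M$ exceed their total degrees. Give the coordinates of $\theta$ weight one and those of $S^\ell$ weight $M^\ell$. Treating $1/j$ as a coefficient, $Q_\ell$ has weighted degree less than $M^\ell$.

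Let $X_j\in\mathbb R^D$ list the monomials in $(\theta,S_j)$ of weighted degree at most $M^{L+1}$, ordered by weighted degree. Each monomial is updated by adding terms of strictly smaller weighted degree. Thus $X_j=UX_{j-1}$ for a lower triangular matrix $U$ with unit diagonal. Every test is linear in $X_{j-1}$. All coefficients are bounded and lie in $j^{-C}\mathbb Z$ for a fixed integer $C$.

Using identity matrices between tests at the same position, we obtain a sign process of length $O(K)$. Given the last prompt token, its outcomes determine the generated tokens. The weights, the perturbation, and the rest of the prompt enter only through its initial state. Lemma B.1 proves the theorem. □

### B.3 Proof of Theorem 3.4(a)

**Form of the tests.** Put $T=n+K$, $\mathbf s_j=\sum_{w\le j}\mathbf h_w^{(0)}$, and $\mathbf s'_j=\sum_{w\le j}\mathbf h_w^{(1)}$. For $j\ge n$, the vector $\mathbf s_j$ is $\boldsymbol\delta$ plus an integer combination of finitely many embeddings. Moreover, $\mathbf h_j^{(1)}=M\mathbf s_j/j+\mathbf a$, and each test multiplied by $j$ has the form

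$$\phi(\mathbf s'_j)+\phi'(\mathbf s_j)+\alpha j.$$

Here $(M,\mathbf a,\phi,\phi',\alpha)$ comes from a finite list, and $\phi,\phi'$ are linear.

Start a block after position $t$, and fix its *discrete state*: the token and code counts so far, and the next token. There are at most $T^C$ starts and discrete states. Over the next $B$ positions, every test has the form $z_\phi-\gamma(\boldsymbol\delta)$, where $z_\phi=\phi(\mathbf s'_t)$ and

$$\gamma(\boldsymbol\delta)=\frac{\langle g,\mathbf w(\boldsymbol\delta)\rangle}{q},\qquad g\in\mathbb Z^p,\quad q\in\mathbb N,\quad\|g\|,q\le T^{CB}.\tag{8}$$

The map $\mathbf w$ is affine and fixed, and $\phi,g,q$ are determined by earlier outcomes.

We enlarge the set of runs by treating the $z_\phi$ as independent real variables, each updated by adding $\phi(\mathbf h_j^{(1)})$. Logits are compared sequentially, so every outcome sequence selects a token. Let $F(B)$ be the logarithm of the largest number of outcome sequences in a block of at most $B$ positions as $(\boldsymbol\delta,z)$ varies. Define $G(B)$ in the same way with $\boldsymbol\delta$ fixed, maximizing over its value.

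**A fixed perturbation.** We claim that $G(B)\le C\sqrt B\log T$. Split the block into sub-blocks of length at most $b=\lceil\sqrt B\rceil$. Let $\Gamma$ contain all values in Equation 8 with $\|g\|,q\le H=T^{Cb}$. The outcomes in a sub-block are determined by how the current $z_\phi$ compare with the elements of $\Gamma$.

The positive differences of $\Gamma$ lie in at most $p$ intervals $[\lambda_a,\Lambda_a]$ with $\Lambda_a/\lambda_a\le H^C$. To see this, sort the integer vectors of norm at most $2H^2$ by $|\langle g,\mathbf w\rangle|$, and greedily select a basis $g_1,\dots,g_p$. If such a vector $g\ne0$ first enters the span at step $a$, the ordering and Cramer's rule give

$$|\langle g_a,\mathbf w\rangle|\le|\langle g,\mathbf w\rangle|\le H^C|\langle g_a,\mathbf w\rangle|.$$

Denominators widen these intervals by a factor of at most $H^2$.

For each pair $(\phi,a)$, record the first sub-block, if any, at whose start $z_\phi$ is within $\Lambda_a$ of $\Gamma$. Also record its value there on a grid of spacing $\lambda_a/2$. Altogether there are at most $(BH)^C$ possible records.

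Fix the records and the outcomes before a sub-block. In all consistent runs, $z_\phi$ has undergone the same translations. Suppose three possible current values satisfy

$$z\le\gamma\le z'\le\gamma'\le z''\qquad\text{for some }\gamma<\gamma'\text{ in }\Gamma.$$

Choose $a$ with $\gamma'-\gamma\in[\lambda_a,\Lambda_a]$. Since $z'$ is within $\Lambda_a$ of $\Gamma$, the record for $(\phi,a)$ refers to this sub-block or an earlier one. Thus $z''-z\le\lambda_a/2$, a contradiction.

Four distinct comparison patterns with $\Gamma$ would yield such a configuration. Each $z_\phi$ therefore has at most three, and

$$G(B)\le C\log(BH)+C\lceil B/b\rceil\le C\sqrt B\log T.$$

**A varying perturbation.** Collect all affine functions $\gamma$ occurring in any block of at most $B$ positions. There are at most $T^Ce^{F(B)}$ of them. A family of $J\ge1$ affine functions on $\mathbb R^d$ has $O(J^d)$ sign patterns. Applied to pairwise differences, this shows that the values $\gamma(\boldsymbol\delta)$ have at most $\exp(C_1(F(B)+\log T))$ orderings, including ties.

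Fix an ordering and a representative $\widehat{\boldsymbol\delta}$. For any $\boldsymbol\delta$ with this ordering and any $z$, some $\widehat z$ compares with the values $\gamma(\widehat{\boldsymbol\delta})$ exactly as $z$ compares with the values $\gamma(\boldsymbol\delta)$. Given its discrete state, each block consequently has at most $e^{G(B)}$ outcome sequences. For every integer $m\ge2$,

$$F(mB)\le C_1(F(B)+\log T)+mG(B).$$

Fix $m\ge\max\{2,4C_1^2\}$. Since $F(1)=O(1)$ and $C_1\le\sqrt m/2$, induction gives $F(m^k)\le Cm^{k/2}\log T$. This proves (a). □

### B.4 Proof of Theorem 3.4(b)

**The model.** Use tokens $\pm1$ and a prompt of length two. The code marks position 1, marks certain *read positions*, and supplies coefficients $c_{\ell,w}\in\{-1,0,1\}$. Perturb position 1 by $(\delta_2,\dots,\delta_L)$, of norm at most one. By a rescaling of Equation 2, uniform layer $\ell$ can compute $R_\ell(j)/j$, where $R_1=1$ and

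$$R_\ell(j)=\delta_\ell-\sum_{w\le j}c_{\ell,w}\frac{R_{\ell-1}(w)}w\qquad(2\le\ell<L),$$

$$R_L(j)=\delta_L-\sum_{w\le j}x_wc_{L,w}\frac{R_{L-1}(w)}w.$$

At a read position, the model outputs the sign of $R_L(j)$. Elsewhere, it repeats its current token.

Put $\Lambda=\lfloor(K/2)^{1/L}\rfloor$ and $B_\ell=\Lambda^{L-\ell+1}$. All blocks below lie in $(\Lambda^L,2\Lambda^L]$.

**Each block supplies many scales.** Consider a block $(t,t+B]$ with $B=B_\ell$ and $2\le\ell\le L$. Let $s$ be the number of its members having a prime factor greater than $B$, and let $\pi$ count primes. Every prime power dividing $\binom{t+B}{B}$ is at most $K$, so

$$\Lambda^B\le\binom{t+B}{B}\le K^{\pi(B)+s}.$$

Since $\pi(B)=o(B)$, we have $s\ge B/(2L)$ for large $K$. A prime greater than $B$ divides at most one member of the block. The reciprocals of these $s$ members therefore have $2^s$ distinct subset sums.

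A finite set whose positive differences meet only $k$ dyadic ranges $(2^{-a-1},2^{-a}]$ has at most $2^k$ points. Indeed, splitting it at its midpoint removes the largest range from both halves. Hence the positive sums $\sum_wc_w/w$ over the block, with $c_w\in\{-1,0,1\}$, meet at least $B/(2L)$ dyadic ranges.

These sums lie in $[K^{-B},1/\Lambda]$. Put $\theta_\ell=K^{-4B_{\ell+1}}$. Among the bins $(\theta_\ell^{h+1},\theta_\ell^h]$ with $0\le h\le\Lambda/4$, the sums meet at least $c\Lambda/\log K$.

**Selecting decreasing scales.** Split an interval of length $B_{\ell-1}$ into $\Lambda$ blocks of length $B_\ell$, numbered from one. There are at least $c\Lambda^2/\log K$ pairs $(a,h)$ such that $a$ is even and block $a$ has a sum in bin $h$. Some value of $h-a$ occurs at least $c\Lambda/\log K$ times.

Select the corresponding blocks $I$ and sums $\sigma(I)$, and use their coefficients as $c_{\ell,w}$. Successive bin indices differ by at least two, so successive sums have ratio at most $\theta_\ell$. Call the odd block immediately before $I$ its *gap*.

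Apply this selection at level 2 to $(\Lambda^L,2\Lambda^L]$. Apply it at level $\ell+1$ inside each gap of level $\ell$. Set all other coefficients to zero. Level $L$ then has at least $(c\Lambda/\log K)^{L-1}$ selected blocks.

**Choosing the perturbation.** The register $R_{\ell-1}$ is constant on each selected level-$\ell$ block $I$. Define its *weight* by $u(I)=\sigma(I)R_{\ell-1}|_I$. For $\ell<L$, let $\delta_\ell$ be the sum of all level-$\ell$ weights.

We claim inductively that the level-$\ell$ weights are positive, with successive ratios at most $\theta_\ell$. Within one selection, this follows from the choice of sums. For $\ell<L$, the claim also gives $u(I)\le R_\ell\le2u(I)$ on the gap of $I$. Across two selections at level $\ell$, the ratio is therefore at most

$$2\theta_{\ell-1}K^{B_\ell}=2K^{-3B_\ell}\le\theta_\ell,$$

which completes the induction.

Mark the position before each selected level-$L$ block as a read position. For arbitrary signs $y_I$, set $\delta_L=\sum_Iy_Iu(I)$, summing over those blocks. Each weight exceeds the sum of all later weights. By induction, the model reads $y_I$ before block $I$, repeats it throughout the block, and subtracts exactly $y_Iu(I)$ from $R_L$.

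Distinct sign choices give distinct trajectories. Finally, $|\delta_\ell|\le2/\Lambda$ for every $\ell$, so all these perturbations belong to $\mathcal U_1(\varepsilon)$ for large $K$. □
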